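# Learning sparse halfspaces from $n^{3/2}$ examples: A factor-two analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study agnostic learning of halfspaces over vectors in $\{-1,0,1\}^n$ with at most three nonzero entries. About $n$ examples suffice if running time is ignored, but the known polynomial time algorithm uses about $n^2$. Daniely, Linial and Shalev-Shwartz conjectured that $n^{3/2}$ is enough. We prove this up to a factor of essentially two in the error. For every fixed $\gamma>0$, a polynomial time algorithm reaches error $(2+\gamma)\,\mathrm{opt}+\epsilon$ from $O(n^{3/2}\log^4 n/\epsilon)$ examples, for all distributions and all real weights. If sparse noisy linear equations over prime fields are hard, this number of examples is optimal up to a factor $n^{o(1)}$ for every approximation ratio strictly between 2 and 4. The conjecture with ratio 1 is not settled here.

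**Contents**

1. Introduction
2. The algorithm COMPARE
3. A lower bound from noisy equations

Appendix A: Proof of Lemma 2.7

## 1. Introduction

We consider a classification problem in which there are $n$ possible features and each example contains only $k$ of them, such as the words of a short search query. The labels may be noisy in an arbitrary way. We want to predict about as well as the best linear classifier, in polynomial time and from as few examples as possible.

**Statistical Model:** Let $C_{n,k}$ be the set of vectors in $\{-1,0,1\}^n$ with at most $k$ nonzero entries, where $k$ is a constant. A *halfspace* is a function $x\mapsto\mathbf 1[\langle w,x\rangle+w_0>0]$ with $w\in\mathbf R^n$ and $w_0\in\mathbf R$. The learner receives $m$ independent examples from an unknown distribution on $C_{n,k}\times\{0,1\}$. It may output any hypothesis $h$ that can be evaluated in polynomial time. Write $\mathrm{err}(h)=\Pr[h(x)\ne y]$, and let $\mathrm{opt}$ be the least error of a halfspace. The learner has *ratio* $\rho$ if, with probability at least $9/10$,

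$$\mathrm{err}(h)\le\rho\cdot\mathrm{opt}+\epsilon. \tag{1.1}$$

In exponential time, ratio 1 is possible with $O(n/\epsilon^2)$ examples. For polynomial time the following is known.

**Theorem 1.1** (Daniely, Linial and Shalev-Shwartz (2013)). *Halfspaces over $C_{n,3}$ can be learned with ratio 1 in polynomial time from $O(n^2\log^3n/\epsilon^2)$ examples. For $0\le\mu<1/2$, if refuting random 3CNF formulas with order $n^{1+\mu}$ clauses is hard, then this cannot be done from $O(n^{1+\mu}/\epsilon^2)$ examples.*

The same paper asks for the gap to be closed, and conjectures that $\tilde O(n^{3/2}/\epsilon^2)$ examples suffice. We know of no published subquadratic bound for any constant ratio. The lower bound separates error about $1/4$ from error $1/2$, so it does not apply to ratios of 2 or more.

**A Semidefinite Approach:** Two examples that share a feature can be compared without knowing the weight of that feature. The outcomes of all such comparisons form a matrix of order $n^2$ with small max-norm, and we fit this matrix by a semidefinite program.

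The matrix has far too many degrees of freedom to be estimated entrywise from $n^{3/2}$ examples. Our hypothesis therefore uses it only through averages over about $\sqrt n$ reference examples. We choose the references as an equilibrium of a zero-sum game. The averages then separate nearly all of the examples that the program fits, and they can be described in $\tilde O(n^{3/2})$ bits. This gives the first of our two main results.

**Theorem 1.2.** *Fix an odd $k\ge3$, and let $\gamma,\epsilon,\delta\in(0,1)$. There is a deterministic algorithm that takes*

$$m=O\left(\frac{n^{k/2}\log^4n+\log(1/\delta)}{\gamma^3\epsilon}\right)$$

*examples from any distribution on $C_{n,k}\times\{0,1\}$, runs in time polynomial in $n$ and $m$, and with probability at least $1-\delta$ returns a hypothesis of error at most $(2+\gamma)\,\mathrm{opt}+\epsilon$.*

No condition is placed on the size or precision of the weights, or on the margin. The second result shows that for $k=3$ the dependence on both $n$ and $\epsilon$ is right. It uses the sparse learning-parity-with-noise assumption over $\mathbf F_q$, stated below as Assumption 3.1.

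**Theorem 1.3.** *Suppose that Assumption 3.1 holds for an odd prime $q$, and let $1\le\rho<4q^2/(q+1)^2$. There is an $\epsilon_0>0$ such that, for all constants $a\ge0$ and $c\in(0,1)$, no polynomial time algorithm learns halfspaces over $C_{n,3}$ with ratio $\rho$ and $\epsilon=\epsilon_0n^{-a}$ from $n^{3/2-c}/\epsilon$ examples.*

Already $q=3$ covers all ratios below $9/4$, and the range tends to 4 as $q$ grows.

Our algorithm also handles interactions between pairs of features. For that class, tabulating the labels takes order $n^3$ examples.

**Corollary 1.4.** *For $k=3$, Theorem 1.2 remains true when $\mathrm{opt}$ is the least error of a polynomial threshold function of degree two, provided that $n^{3/2}$ is replaced by $n^{5/2}$.*

**Summary and Future Direction:** Under Assumption 3.1 for all odd primes, the sample complexity of efficiently learning 3-sparse halfspaces has exponent exactly $3/2$ for every ratio in $(2,4)$. We fall short of the conjecture itself, which asks for ratio 1. Remark 2.8 explains why our relaxation stops at 2. We also do not know whether a large constant ratio can be reached with nearly linearly many examples.

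**Outline of the paper:** Section 1.1 reviews earlier work. Section 2 presents the algorithm COMPARE and proves Theorem 1.2 and Corollary 1.4, leaving one covering estimate to the appendix. Section 3 proves Theorem 1.3.

### *1.1. Related work*

The closest work is Daniely, Linial and Shalev-Shwartz (2013). Their algorithm fixes one feature of the example and solves $O(n)$ separate 2-sparse problems with the matrix predictor of Hazan, Kale and Shalev-Shwartz (2012). From the latter paper we take two ideas: comparison matrices have logarithmic max-norm, and matrix multiplicative weights can exploit a bound on the diagonal of the comparator. Christiano (2014) meets a similar loss at odd arity in online prediction, where grouping the variables gives $n^{\lceil k/2\rceil}$. Daniely (2016) gives conditional hardness of every constant ratio for halfspaces when the sparsity is not fixed.

The exponent $3/2$ is familiar from refuting random formulas (Coja-Oghlan, Goerdt and Lanka (2007)) and from tensor completion under uniform sampling (Barak and Moitra (2016); Foster and Risteski (2019)). Abascal, Guruswami and Kothari (2021) reach it for Boolean constraints with random signs on an arbitrary hypergraph. Two of our devices come from this literature: pairing examples that share a variable, and treating a frequent pair of variables as a single new variable.

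Those results concern Boolean variables or tensors of low rank. The weights of a halfspace may cancel at many different scales, and we do not know how to reduce that case to theirs. Our argument never approximates the halfspace by a tensor of low rank.

Several other ingredients have precedents. Gottlieb, Kontorovich and Krauthgamer (2014) clean a sample by deleting a vertex cover of its conflicting pairs. Equilibria of skew-symmetric comparison games are the von Neumann winners of Dudík et al. (2015). Restricting a player to well spread strategies is as in the minimax proof of the hard-core lemma (Impagliazzo (1995)). Zhang (2002) derives uniform covers from mistake bounds, and the second-order correction in our potential function is used by Steinhardt and Liang (2014).

Our lower bound follows the pattern of Feige (2002) and Daniely, Linial and Shalev-Shwartz (2013). The larger alphabet is what brings the optimal error below $1/4$.

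## 2. The algorithm COMPARE

### *2.1. Preliminaries*

We work with a more general class. Let $I,J,L$ be finite sets, and let $\Omega\subseteq I\times J\times L$ be a known set of triples in which every element of $I$, $J$ and $L$ occurs. An *additive threshold* is a function

$$h(i,j,l)=\mathbf 1[a_i+b_j+c_l>0]$$

with arbitrary real numbers $a_i,b_j,c_l$. We call $i$ the *pivot* of the triple $(i,j,l)$, and write $\Omega_i$ for the set of triples in $\Omega$ with pivot $i$.

Each ordered pair of triples $(i,j,l),(i,j',l')\in\Omega_i$, equal or not, determines pairs $(j,j')$ and $(l,l')$. Let $U\subseteq J^2$ and $V\subseteq L^2$ be the sets of pairs that arise in this way. Set

$$N=|U|+|V|,\qquad d=\sqrt{|I|N}+|I|+|J|+|L|,\qquad \beta=\lceil\log_2(2|\Omega|^2)\rceil .$$

Note that $N\le2|\Omega|^2$. It is enough to prove the following statement.

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Given*

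$$m\ge \frac{C\,(d\beta^4+\ln(1/\delta))}{\gamma^3\epsilon}$$

*examples from any distribution on $\Omega\times\{0,1\}$, the algorithm* COMPARE *runs in time polynomial in $|\Omega|$ and $m$. With probability at least $1-\delta$, its output has error at most $(2+\gamma)\,\mathrm{opt}+\epsilon$, where $\mathrm{opt}$ is the least error of an additive threshold.*

*Proof of Theorem 1.2 and Corollary 1.4.* List the nonzero coordinates of $x\in C_{n,k}$ in increasing order, with their signs, and pad the list with a blank symbol. This encodes $x$ as a word $s_1\cdots s_k$ over an alphabet of size $2n+1$.

For Theorem 1.2, let $i=s_1$, and let $j$ and $l$ be the two halves of the remaining word. Every halfspace becomes an additive threshold, with $w_0$ included in $a_i$. We have $|I|=O(n)$, $|J|,|L|=O(n^{(k-1)/2})$ and $N=O(n^{k-1})$. Hence $d=O(n^{k/2})$.

For Corollary 1.4, let $i=(s_1,s_2)$, $j=(s_2,s_3)$ and $l=(s_1,s_3)$. The value of a quadratic polynomial at $x$ is a sum of terms that each depend on at most two of the symbols, so again we get an additive threshold. Two triples with the same pivot share $s_1$ and $s_2$, so $N=O(n^3)$. Since $|I|,|J|,|L|=O(n^2)$, we have $d=O(n^{5/2})$.

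In both cases $\beta=O(\log n)$. □

For a matrix $X$, we write $\|X\|_{\max}\le b$ if there are vectors $x_u,y_v$ of squared length at most $b$ with $X_{uv}=\langle x_u,y_v\rangle$. Equivalently, there is a positive semidefinite matrix

$$W=\begin{bmatrix}*&X\\X^T&*\end{bmatrix}\quad\text{with all diagonal entries equal to } b. \tag{2.1}$$

This *max-norm* is subadditive, is unchanged by negation, and does not increase on passing to a submatrix. We include a proof of the following standard bound.

**Lemma 2.2.** *Let $\phi_u$ and $\psi_v$ be real numbers, $P$ of them in all. The matrix with entries $\mathbf 1[\phi_u+\psi_v>0]$ has max-norm at most $\lceil\log_2P\rceil$. The matrix with entries $\mathrm{sign}(\phi_u+\psi_v)$, where $\mathrm{sign}(0)=0$, has max-norm at most $2\lceil\log_2P\rceil$.*

*Proof.* Rank the distinct values among the $\phi_u$ and $-\psi_v$, and write each rank with $\lceil\log_2P\rceil$ bits. Let $x_u$ be the indicator vector of those prefixes of the rank of $\phi_u$ that are followed by a 1. Let $y_v$ be the indicator vector of those prefixes of the rank of $-\psi_v$ that are followed by a 0. The two sets of prefixes have one common element if $\phi_u>-\psi_v$, and none otherwise. This proves the first claim. The sign matrix is a difference of two matrices of the first kind. □

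An array $p\in\mathbf R^{I\times J\times L}$ can be viewed as a matrix $p^J$ with rows $(i,j)$ and columns $l$, or as a matrix $p^L$ with rows $(i,l)$ and columns $j$. For $M\in\mathbf R^{U\times V}$ and triples $e=(i,j,l)$ and $e'=(i,j',l')$ in $\Omega_i$, define

$$K(e,e')=M_{(j,j'),(l,l')}.$$

We call the pair $(p,M)$ *feasible* if

$$0\le p\le1,\qquad\|p^J\|_{\max},\ \|p^L\|_{\max},\ \|M\|_{\max}\le2\beta, \tag{2.2}$$

$$M_{(j',j),(l',l)}=-M_{(j,j'),(l,l')}\quad\text{for all }(j,j')\in U,\ (l,l')\in V, \tag{2.3}$$

$$K(e,e')\ge2\,(p(e)-p(e'))-1\quad\text{for all }i\text{ and all }e,e'\in\Omega_i. \tag{2.4}$$

By (2.3), $K$ is skew-symmetric on each $\Omega_i$. Together with (2.4), this gives $|K|\le3$.

The *cost* of $(p,M)$ on a sample $(e_1,y_1),\ldots,(e_m,y_m)$ is $\sum_t|p(e_t)-y_t|$, which is an affine function of $p$. Taking the three matrices $W$ from (2.1) as variables makes cost minimization a bounded semidefinite program. The point $p\equiv1/2$, $M=0$ satisfies every inequality with constant slack. The ellipsoid method therefore finds, in polynomial time, a feasible pair whose cost is within 1 of the minimum (Grötschel, Lovász and Schrijver (1988)).

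### *2.2. Description of the algorithm*

Decreasing $\gamma$ by at most a factor of two, we may assume that it is a power of $1/2$. Fix

$$g=\gamma/16,\qquad D=\left\lceil\sqrt{N/|I|}\right\rceil .$$

We regard a subset of $\Omega_i$ as a bipartite graph between $J$ and $L$, in which $(i,j,l)$ is the edge $jl$. A probability distribution on such a graph is *spread* if the edges at any one vertex have total probability at most $1/D$.

**Algorithm 2.3.** COMPARE

*Input:* A sample from $\Omega\times\{0,1\}$ and the parameter $\gamma$. *Output:* A hypothesis $\widehat h:\Omega\to\{0,1\}$.

1. Find a feasible pair $(p,M)$ whose cost is within 1 of the minimum.

2. For $\theta\in[0,\frac12-g]$, call an example $(e,0)$ *kept* if $p(e)\le\theta$, and call an example $(e,1)$ *kept* if $p(e)\ge\theta+\frac12+g$. Choose $\theta$ to keep as many examples as possible.

3. For each $i$, let $G_i\subseteq\Omega_i$ be the set of triples that are kept with label 0. If $G_i$ carries no spread distribution, call $i$ *idle* and set $s(e)=1$ for all $e\in\Omega_i$. Otherwise, find a spread distribution $\nu_i$ on $G_i$ whose *scores*
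$$s(e)=\sum_{e'\in G_i}\nu_i(e')K(e,e'),\qquad e\in\Omega_i,$$
satisfy $\sum_e\pi(e)s(e)\le0$ for every spread distribution $\pi$ on $G_i$.

4. For each $i$, take a maximal matching in the graph $\{e\in G_i:s(e)>0\}$. Let $J_i\subseteq J$ and $L_i\subseteq L$ be its sets of endpoints. Call $(i,j,l)\in\Omega$ *covered* if $j\in J_i$ or $l\in L_i$.

5. Return $\widehat h(e)=\mathbf 1[F(e)>0]$, where
$$F(e)=\begin{cases}4\,(p(e)-\theta)-1&\text{if }e\text{ is covered},\\ s(e)/g-1&\text{otherwise}.\end{cases}$$

One may think of $p(e)$ as a fractional label and of $K(e,e')$ as a fractional comparison. After Step 2, every kept positive example beats every kept negative example with the same pivot. Step 3 finds a mixture of negative examples that nearly all of the others fail to beat. The exceptions meet only a few vertices. On the triples through those vertices, Step 5 uses $p$ directly.

The analysis has three parts. First, few examples are discarded.

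**Lemma 2.4.** *If some additive threshold makes $E$ errors on the sample, then Step 2 discards at most $(2+\gamma/3)(E+1)$ examples.*

Second, the output fits the kept examples with a margin.

**Lemma 2.5.** *The distributions in Step 3 exist and can be found in polynomial time. We have $|J_i|,|L_i|<D$ for all $i$, and every kept example $(e,y)$ satisfies $(2y-1)F(e)\ge1$.*

Third, the possible outputs lie close to a small family that does not depend on the sample.

**Lemma 2.6.** *There is a family $\mathcal F$ of real functions on $\Omega$, depending only on $\Omega$ and $\gamma$, such that $\ln|\mathcal F|=O(d\beta^4/\gamma^2)$ and the following holds. For every sample, the function $F$ of Step 5 satisfies $\max_{e\in\Omega}|F(e)-\tilde F(e)|\le1/3$ for some $\tilde F\in\mathcal F$.*

These lemmas are proved in Sections 2.3–2.5.

*Proof of Theorem 2.1.* In Step 2 the number of kept examples changes at no more than $m$ values of $\theta$. The running time is therefore polynomial, by Section 2.1 and Lemma 2.5.

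For $\tilde F\in\mathcal F$, let $R(\tilde F)$ be the probability of the event $(2y-1)\tilde F(e)\le1/2$, and let $\widehat R(\tilde F)$ be its frequency in the sample. Put $\Lambda=\ln(4|\mathcal F|/\delta)$. By the Chernoff bound and a union bound, with probability at least $1-\delta/2$ every $\tilde F\in\mathcal F$ satisfies

$$\widehat R(\tilde F)\ge R(\tilde F)-\sqrt{2R(\tilde F)\Lambda/m}\ge(1-g)R(\tilde F)-\frac{\Lambda}{2gm}. \tag{2.5}$$

Fix an optimal additive threshold, and let $E$ be its number of errors on the sample. By Bernstein's inequality, with probability at least $1-\delta/2$,

$$\frac Em\le\mathrm{opt}+\sqrt{2\,\mathrm{opt}\,\Lambda/m}+\frac{2\Lambda}{3m}\le(1+g)\,\mathrm{opt}+\frac{\Lambda}{gm}. \tag{2.6}$$

Assume that both events hold, and take $\tilde F$ as in Lemma 2.6. Whenever $\widehat h$ errs we have $(2y-1)F(e)\le0$, and hence $(2y-1)\tilde F(e)\le1/3$. Thus $\mathrm{err}(\widehat h)\le R(\tilde F)$.

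On a kept example, Lemma 2.5 gives $(2y-1)\tilde F(e)\ge2/3$. So only discarded examples contribute to $\widehat R(\tilde F)$, and Lemma 2.4 gives $\widehat R(\tilde F)\le(2+\gamma/3)(E+1)/m$. Combining this with (2.5) and (2.6),

$$\mathrm{err}(\widehat h)\le\left(2+\frac\gamma3\right)\frac{1+g}{1-g}\,\mathrm{opt}+O\left(\frac{\Lambda}{\gamma m}\right).$$

The coefficient of $\mathrm{opt}$ is at most $(2+\gamma/3)(1+2\gamma/15)\le2+\gamma$. The last term is at most $\epsilon$ when $C$ is large enough. □

### *2.3. Proof of Lemma 2.4*

Let $h$ be the given threshold, with weights $a_i,b_j,c_l$. Put $p=h$ on all of $I\times J\times L$, and let

$$M_{(j,j'),(l,l')}=\mathrm{sign}\big((b_j-b_{j'})+(c_l-c_{l'})\big).$$

Each of $p^J$, $p^L$ and $M$ has at most $2|\Omega|^2$ rows and columns in total, so (2.2) follows from Lemma 2.2. Condition (2.3) is immediate.

To check (2.4), let $e=(i,j,l)$ and $e'=(i,j',l')$. If $h(e)=1$ and $h(e')=0$, then $b_j+c_l>-a_i\ge b_{j'}+c_{l'}$, so $K(e,e')=1$. In every other case the right side of (2.4) is at most $-1$. This pair is therefore feasible, and its cost is $E$.

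It follows that the pair $(p,M)$ found in Step 1 has cost at most $E+1$. Draw $\theta$ uniformly from $[0,\frac12-g]$. An example $(e,0)$ is discarded when $\theta<p(e)$. An example $(e,1)$ is discarded when $\theta>(\frac12-g)-(1-p(e))$. In either case, the probability of discarding $(e,y)$ is at most $|p(e)-y|/(\frac12-g)$. Hence some $\theta$ discards at most

$$\frac{E+1}{1/2-g}\le(2+\gamma/3)(E+1)$$

examples. □

### *2.4. Proof of Lemma 2.5*

Suppose that $i$ is not idle, and let $\Delta_i$ be the polytope of spread distributions on $G_i$. By the minimax theorem and the skew-symmetry of $K$,

$$\min_{\nu\in\Delta_i}\max_{\pi\in\Delta_i}\pi^TK\nu=\max_{\pi\in\Delta_i}\min_{\nu\in\Delta_i}\pi^TK\nu\le\max_{\pi\in\Delta_i}\pi^TK\pi=0.$$

Any minimizer $\nu$ can serve as $\nu_i$. Replacing the inner maximum by its dual turns the search for $\nu_i$ into a linear program of polynomial size.

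The uniform distribution on a matching of $D$ edges is spread. If $i$ is idle, $G_i$ therefore contains no such matching. If $i$ is not idle, such a matching has average score at most 0, so it cannot consist only of edges of positive score. In both cases the matching of Step 4 has fewer than $D$ edges, which gives $|J_i|,|L_i|<D$. Since that matching is maximal,

$$\text{every }e\in G_i\text{ with }s(e)>0\text{ is covered.} \tag{2.7}$$

Now let $(e,y)$ be a kept example with pivot $i$. There are three cases.

1. Suppose that $e$ is covered. If $y=0$ then $p(e)-\theta\le0$, and if $y=1$ then $p(e)-\theta\ge1/2$. Either way $(2y-1)F(e)\ge1$.

2. Suppose that $e$ is not covered and $y=0$. Then $s(e)\le0$ by (2.7), so $F(e)\le-1$.

3. Suppose that $e$ is not covered and $y=1$. Every $e'\in G_i$ has $p(e)-p(e')\ge\frac12+g$, and so $K(e,e')\ge2g$ by (2.4). If $i$ is not idle, averaging over $\nu_i$ gives $s(e)\ge2g$. If $i$ is idle, then $s(e)=1\ge2g$. Hence $F(e)\ge1$. □

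### *2.5. Proof of Lemma 2.6*

The following estimate is proved in Appendix A. Its factor $\mu$ is the reason for insisting on spread distributions. We write $\langle A,X\rangle=\sum_{u,v}A_{uv}X_{uv}$.

**Lemma 2.7** (Covering Lemma). *Let $A_1,\ldots,A_Q$ be nonnegative matrices of the same shape, with $P$ rows and columns in total. Suppose that the entries of each $A_t$ sum to at most 1, and that all its row and column sums are at most $\mu$. Let $b\ge1$ and $0<\zeta\le1$. Then there is a set $\mathcal N\subseteq\mathbf R^Q$ with*

$$\ln|\mathcal N|\le\frac{2b^2\mu P\ln P}{\zeta^2}\,\ln(2Q+1)$$

*such that, whenever $\|X\|_{\max}\le b$, some $v\in\mathcal N$ satisfies $|\langle A_t,X\rangle-v_t|\le\zeta$ for all $t$.*

We first replace each $\nu_i$ by a distribution with a short description. Let $r=\lceil C_1(D+g^{-2})\beta\rceil$, where $C_1$ is a large absolute constant. For a pivot $i$ that is not idle, draw $r$ independent triples from $\nu_i$. Let $\tilde\nu_i$ be their empirical distribution, and let $\tilde s$ be the scores that it defines.

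Since $|K|\le3$, Hoeffding's inequality gives

$$\Pr\big[|\tilde s(e)-s(e)|>g/6\big]\le2\exp(-rg^2/648)$$

for each $e\in\Omega_i$. By the Chernoff bound, a given vertex receives mass greater than $2/D$ under $\tilde\nu_i$ with probability at most $\exp(-r/(3D))$. There are at most $|\Omega|$ triples and $2|\Omega|$ vertices. Hence some list of $r$ triples satisfies

$$|\tilde s(e)-s(e)|\le g/6\ \text{ for all }e\in\Omega_i,\qquad\text{every vertex has }\tilde\nu_i\text{-mass at most }2/D. \tag{2.8}$$

A *skeleton* consists of the following data:

- the set of idle pivots;
- for each other pivot $i$, a list of $r$ triples from $\Omega_i$ that obeys the mass bound in (2.8);
- for each pivot $i$, sets $J_i\subseteq J$ and $L_i\subseteq L$ of size less than $D$;
- a multiple $\tilde\theta$ of $1/24$ in $[0,\frac12]$.

By Lemma 2.5, every run of the algorithm has a skeleton that satisfies (2.8) and $|\tilde\theta-\theta|\le1/24$. The logarithm of the number of skeletons is

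$$O\big(|I|(r+D)\beta\big)=O\big(|I|(D+g^{-2})\beta^2\big). \tag{2.9}$$

Fix a skeleton. We build three nets from it, using Lemma 2.7 each time with $b=2\beta$, $Q\le|\Omega|$ and $\ln P\le\beta$.

*The scores.* For each $e=(i,j,l)\in\Omega$ whose pivot is not idle, let $A_e\in\mathbf R^{U\times V}$ have the entry $\tilde\nu_i(i,j',l')$ in row $(j,j')$ and column $(l,l')$, for each $(i,j',l')\in\Omega_i$. All its other entries are zero. Then $\tilde s(e)=\langle A_e,M\rangle$.

The sum of row $(j,j')$ of $A_e$ is the mass of the vertex $j'$, and the sum of column $(l,l')$ is the mass of $l'$. We may therefore take $\mu=2/D$, $P=N$ and $\zeta=g/6$. The resulting net has logarithmic size

$$O\big(N\beta^4/(Dg^2)\big). \tag{2.10}$$

*The covered triples.* The rows $(i,j)$ of $p^J$ with $j\in J_i$ form a submatrix with at most $|I|D$ rows and $|L|$ columns. For each triple of $\Omega$ in this submatrix, take the matrix with a single 1 in the corresponding entry. Apply the lemma with $\mu=1$ and $\zeta=1/24$. Do the same for the rows $(i,l)$ of $p^L$ with $l\in L_i$. These two nets have total logarithmic size

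$$O\big((|I|D+|J|+|L|)\beta^4\big). \tag{2.11}$$

Given a skeleton and one element from each of its three nets, define $\tilde F$ by the formula of Step 5. Use $\tilde\theta$ in place of $\theta$, and use the net values in place of $p(e)$ and $s(e)$. At idle pivots keep $s(e)=1$. If a triple is covered in both ways, use the net for $p^J$. Let $\mathcal F$ be the set of all functions obtained in this way.

Consider any run of the algorithm, together with its skeleton. By (2.2), we can choose net elements that approximate its $M$, $p^J$ and $p^L$. For a covered triple this gives

$$|F(e)-\tilde F(e)|\le4\left(\tfrac1{24}+\tfrac1{24}\right)=\tfrac13.$$

For any other triple, (2.8) gives

$$|F(e)-\tilde F(e)|\le\frac{g/6+g/6}{g}=\tfrac13.$$

Finally, $|I|D\le\sqrt{|I|N}+|I|$ and $N/D\le\sqrt{|I|N}$. The sum of (2.9), (2.10) and (2.11) is thus $O(d\beta^4/\gamma^2)$. □

**Remark 2.8.** The factor 2 is already present in the relaxation. Suppose that no two triples of the sample agree in two coordinates. Set $p(e)=\frac14+\frac y2$ for each example $(e,y)$, set $p=\frac12$ elsewhere, and set $M=0$. Each row of $p^J-\frac12$ and of $p^L-\frac12$ has at most one nonzero entry, so this pair is feasible. Its cost is $m/4$ whatever the labels are, even when every halfspace makes nearly $m/2$ errors.

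## 3. A lower bound from noisy equations

Fix a prime $q$ and a noise rate $\eta>0$. An *equation* in $r$ unknowns consists of three distinct random indices $i_1,i_2,i_3\in\{1,\ldots,r\}$, three random nonzero coefficients $\alpha_1,\alpha_2,\alpha_3\in\mathbf F_q$, and a right side $b\in\mathbf F_q$.

In the *null* model, $b$ is uniform and independent of the rest. In the *planted* model, a uniform secret $z\in\mathbf F_q^r$ is drawn once. Each equation then has $b=\sum_s\alpha_sz_{i_s}$ with probability $1-\eta$, and a uniform right side otherwise. Given the secret, the equations are independent.

**Assumption 3.1** (Sparse LPN over $\mathbf F_q$). *For all constants $\eta,c>0$, no randomized polynomial time algorithm that is given $r^{3/2-c}$ equations distinguishes the two models with advantage at least $1/2$ for all large $r$.*

For $q=2$, assumptions of this kind go back to Feige (2002) and Alekhnovich (2003). Versions over larger fields are used in cryptography, for example by Applebaum et al. (2017).

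From now on $q$ is odd. Let $n=q(q-1)r$, and index the $n$ features by triples $(i,\alpha,t)$ with $1\le i\le r$, $\alpha\in\mathbf F_q\setminus\{0\}$ and $t\in\mathbf F_q$. Put

$$\tau=\frac{3(q-1)}2,\qquad\kappa=\frac{(q+1)^2}{8q^2}.$$

We convert an equation into an example as follows. Draw $y\in\{0,1\}$ uniformly. Then draw $t_1,t_2,t_3\in\mathbf F_q$ uniformly subject to

$$b+t_1+t_2+t_3\equiv\tau-1+y\pmod q. \tag{3.1}$$

Let $x\in C_{n,3}$ be the indicator vector of the three features $(i_s,\alpha_s,t_s)$.

**Lemma 3.2.** *In the null model, $y$ is independent of $x$. In the planted model, for every secret there is a halfspace that has error at most $\kappa+\eta$ and maps the zero vector to 0.*

*Proof.* If $b$ is uniform, then $(t_1,t_2,t_3)$ is uniform given the indices, the coefficients and $y$. This proves the first claim.

For the second claim, give the feature $(i,\alpha,t)$ the weight $\alpha z_i+t$, read as an integer in $\{0,\ldots,q-1\}$. Predict 1 when the weights sum to at least $\tau$. This halfspace maps the zero vector to 0.

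For an equation without noise, (3.1) shows that the three weights $u_1,u_2,u_3$ are uniform over the $q^2$ triples whose sum is congruent to $\tau-1+y$. As an integer, this sum lies in $[0,2\tau]$.

If $y=1$, an error requires the sum to be $\tau-q=(q-3)/2$. The number of such triples is

$$\binom{(q+1)/2}{2}=\frac{q^2-1}8.$$

If $y=0$, an error requires the sum to be $\tau-1+q$. Replacing each $u_s$ by $q-1-u_s$ turns this sum into $(q-1)/2$. The number of such triples is therefore

$$\binom{(q+3)/2}{2}=\frac{(q+1)(q+3)}8.$$

The average of the two counts, divided by $q^2$, equals $\kappa$. Noisy equations add at most $\eta$ to the error. □

*Proof of Theorem 1.3.* We have $\rho\kappa<1/2$. Choose constants $\eta,\epsilon_0>0$ with

$$\rho(\kappa+\eta)\le\tfrac12-4\epsilon_0.$$

Suppose that a learner as in the theorem exists. Let $\lambda$ be a power of $1/2$ with $n^{-a}/2<\lambda\le n^{-a}$. We generate each training example as follows. With probability $\lambda$ we convert a fresh equation, and otherwise we use the zero vector with label 0.

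The expected number of equations used is at most $n^{3/2-c}/\epsilon_0$. If more than 20 times this number are needed, we answer "null". This happens with probability at most $1/20$.

Otherwise, we run the learner and test its hypothesis on $O(\epsilon_0^{-2})$ fresh converted equations. We use enough of them to estimate its error to within less than $\epsilon_0$ with probability at least $19/20$. We answer "planted" if the estimate is at most $\frac12-\epsilon_0$.

In the null model, every hypothesis has error exactly $1/2$ on a converted equation. So we answer "planted" with probability at most $1/20$.

In the planted model, condition on the secret. The training examples are then independent draws from a distribution with $\mathrm{opt}\le\lambda(\kappa+\eta)$, by Lemma 3.2. A hypothesis that satisfies (1.1) has error at most

$$\rho(\kappa+\eta)+\epsilon/\lambda\le\tfrac12-2\epsilon_0$$

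on converted equations. So we answer "planted" with probability at least $\frac9{10}-\frac1{20}-\frac1{20}=\frac45$.

The test runs in polynomial time and has advantage at least $3/4$. For large $r$ it uses at most $r^{3/2-c/2}$ equations. This contradicts Assumption 3.1. □

## Appendix A: Proof of Lemma 2.7

Define the symmetric $P\times P$ matrices

$$B_t=\begin{bmatrix}0&A_t\\A_t^T&0\end{bmatrix}.$$

Their entries are nonnegative and their row sums are at most $\mu$, so $B_t$ has operator norm at most $\mu$. Let $\Gamma_t$ be the diagonal matrix of the row sums of $B_t$. Then $\mathrm{tr}\,\Gamma_t\le2$. By the Cauchy–Schwarz inequality, every vector $z$ satisfies

$$\|B_tz\|^2=\sum_u\Big(\sum_v(B_t)_{uv}z_v\Big)^2\le\mu\sum_{u,v}(B_t)_{uv}z_v^2=\mu\,z^T\Gamma_tz.$$

Now let $\|X\|_{\max}\le b$, and take $W$ as in (2.1). Since $B_t^2\preceq\mu\Gamma_t$ and $W\succeq0$,

$$\mathrm{tr}\,W=bP,\qquad\langle B_t,W\rangle=2\langle A_t,X\rangle,\qquad\langle B_t^2,W\rangle\le2\mu b. \tag{A.1}$$

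Set $\xi=\zeta/(2\mu b)$. For a sequence $(t_1,\sigma_1),\ldots,(t_T,\sigma_T)$ of indices and signs, define

$$S_T=\sum_{h=1}^T\big(\xi\sigma_hB_{t_h}-\xi^2B_{t_h}^2\big),\qquad v^{(T)}_t=\frac{bP}2\cdot\frac{\langle B_t,e^{S_T}\rangle}{\mathrm{tr}\,e^{S_T}}.$$

The vector $v^{(T)}$ depends only on the sequence, and not on $X$. Let $\mathcal N$ be the set of these vectors, over all sequences of length at most

$$T_0=\frac{2b^2\mu P\ln P}{\zeta^2}.$$

Then $|\mathcal N|\le(2Q+1)^{T_0}$, as required.

Given $X$, we build a sequence starting from the empty one. As long as some $t$ has $|\langle A_t,X\rangle-v^{(h-1)}_t|>\zeta$, we let $t_h$ be this index and let $\sigma_h$ be the sign of the difference. It remains to show that the sequence never grows longer than $T_0$.

The matrix $Y=\xi\sigma_hB_{t_h}$ has operator norm at most $\xi\mu\le1/2$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, we have $e^{Y-Y^2}\preceq\mathrm{Id}+Y$. The Golden–Thompson inequality states that $\mathrm{tr}\,e^{S+Z}\le\mathrm{tr}(e^Se^Z)$ for symmetric $S$ and $Z$. It gives

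$$\mathrm{tr}\,e^{S_h}\le\mathrm{tr}\big(e^{S_{h-1}}(\mathrm{Id}+Y)\big)\le\mathrm{tr}\,e^{S_{h-1}}\cdot\exp\Big(\frac{2\xi}{bP}\,\sigma_hv^{(h-1)}_{t_h}\Big).$$

After $T$ steps, therefore,

$$\ln\mathrm{tr}\,e^{S_T}\le\ln P+\frac{2\xi}{bP}\sum_{h=1}^T\sigma_hv^{(h-1)}_{t_h}. \tag{A.2}$$

On the other hand, $\ln\mathrm{tr}\,e^{S_T}$ is at least the largest eigenvalue of $S_T$. By (A.1),

$$\ln\mathrm{tr}\,e^{S_T}\ge\frac{\langle S_T,W\rangle}{bP}\ge\frac{2\xi}{bP}\Big(\sum_{h=1}^T\sigma_h\langle A_{t_h},X\rangle-\xi\mu bT\Big). \tag{A.3}$$

Each step has $\sigma_h\big(\langle A_{t_h},X\rangle-v^{(h-1)}_{t_h}\big)>\zeta$, and $\xi\mu b=\zeta/2$. Comparing (A.2) with (A.3) yields

$$\frac{2\xi}{bP}\cdot\frac{\zeta T}2\le\ln P,$$

which is $T\le T_0$. The construction thus stops at a vector of $\mathcal N$ that is within $\zeta$ of $\langle A_t,X\rangle$ for every $t$. □
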